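\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of the Safety Guarantee for Advantageous Soft-SPIBB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Safety Guarantee for Adv-Soft-SPIBB}
\institute{}
\maketitle

\begin{abstract}
Safe Policy Improvement (SPI) asks for a policy, learned from a fixed data set, that with high probability is not much worse than the baseline which collected the data. Scholl, Dietrich, Otte and Udluft established such a guarantee for the Adv-Soft-SPIBB algorithms by means of a performance difference identity, a matrix of discounted state visits and a matrix version of H\"older's inequality. We prove the same theorem, with the same constants, without these three tools. Following a classical idea from dynamic programming, we apply the Bellman equations once, in the state where the new policy loses most. The only other ingredient is Hoeffding's inequality, whose proof is included.
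\end{abstract}

\section{Introduction}\label{sec:intro}

In offline reinforcement learning, a new controller must be chosen from recorded data before it can be tried on the system. Safe Policy Improvement (SPI) limits the resulting risk by bounding, with high probability, the loss relative to the baseline policy that produced the data~\cite{laroche,nadjahi}.

The Adv-Soft-SPIBB algorithms of Scholl et al.~\cite{scholl-icaart,scholl} impose two conditions in each state. The new policy may move away from the baseline only within a budget weighted by uncertainty, and it must look at least as good as the baseline under the estimated action values. The main theorem of~\cite{scholl}, Theorem~3 there, states that these conditions make the policy safe. We give a shorter proof of it:
\begin{itemize}
  \item We show directly that the largest loss $L$ over all states satisfies $L\le\epsilon G_{max}+\gamma L$, which is the desired bound. No state distribution, matrix norm or iteration over time is needed.
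  \item We retain the hypotheses, the error function, the loss bound and the confidence level of the original theorem.
  \item We assume no lemma of~\cite{nadjahi,scholl}. The only facts we use about value functions are the Bellman equations.
\end{itemize}

Section~\ref{sec:framework} fixes the notation, and Section~\ref{sec:related} describes the earlier proofs and the origin of the ideas we use. The theorem and its proof are in Section~\ref{sec:adv}. Section~\ref{sec:discussion} compares the arguments and discusses the sampling hypothesis.

\section{Mathematical Framework}\label{sec:framework}

Let $M^*=(\mathcal S,\mathcal A,P^*,R^*,\gamma)$ be a Markov Decision Process (MDP) with finitely many states and actions, transition probabilities $P^*$, bounded stochastic rewards $R^*$ with means $r(s,a)$, and discount factor $0\le\gamma<1$. To cover termination, we allow $\sum_{s'}P^*(s'|s,a)\le1$. A return is a discounted sum of rewards, and $G_{max}>0$ bounds the absolute value of every return.

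A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $\mathcal A$ to each state. We write $V^\pi(s)$ and $Q^\pi(s,a)$ for its expected return in $M^*$ from the state $s$ and from the pair $(s,a)$. These functions satisfy the Bellman equations
\begin{equation}\label{eq:bellman}
\begin{aligned}
  V^\pi(s)&=\sum_a\pi(a|s)\,Q^\pi(s,a),\\
  Q^\pi(s,a)&=r(s,a)+\gamma\sum_{s'}P^*(s'|s,a)\,V^\pi(s').
\end{aligned}
\end{equation}

The data set $\mathcal D$ is sampled by a baseline policy $\pi_b$. For each pair $(s,a)$ it provides $N_{\mathcal D}(s,a)$ returns, whose average is the Monte Carlo estimate $\hat Q(s,a)$ of $Q^{\pi_b}(s,a)$.

\section{Related Work}\label{sec:related}

We distinguish work on the guarantee itself from work on the technique by which we prove it.

\subsection{Guarantees for Baseline Bootstrapping}

Laroche et al.~\cite{laroche} introduced SPI with Baseline Bootstrapping (SPIBB), and Nadjahi et al.~\cite{nadjahi} introduced its soft variant together with the first form of the theorem. Scholl et al.~\cite{scholl-icaart,scholl} corrected that statement by passing to Monte Carlo estimates and to $G_{max}$; see also the thesis~\cite{thesis}. Their proof, adapted from~\cite{nadjahi}, is the simplest published one we know. It starts from the identity
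\begin{equation}\label{eq:pdl}
  V^\pi-V^{\pi_b}=Q^{\pi_b}(\pi-\pi_b)\,d^\pi,
\end{equation}
where $d^\pi$ is the matrix of expected discounted visits under $\pi$. This is a form of the performance difference lemma of Kakade and Langford~\cite{kakade}.

Satija et al.~\cite{satija} apply the theorem of~\cite{nadjahi} to several objectives at once. Wienh\"oft et al.~\cite{wienhoeft} tighten the guarantee for the original SPIBB algorithm, and Engelen et al.~\cite{engelen} tighten it further with a revised proof. That guarantee rests on estimated transition probabilities and is a different statement from ours.

\subsection{The State of Maximal Loss}

Singh and Yee~\cite{singh} bound the loss of a policy that is greedy for an approximation of the optimal value function by examining a state where this loss is largest. We borrow their device, with the baseline in place of an optimal policy. The underlying principle, that an error per step grows by at most the factor $1/(1-\gamma)$, is also standard in approximate policy iteration~\cite{bertsekas}. Our use of Hoeffding's inequality, and the separation of the estimated advantage from the estimation error, follow~\cite{nadjahi,scholl}. Our contribution is to show that the device of Singh and Yee replaces the whole remainder of that proof.

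\section{Advantageous Soft-SPIBB}\label{sec:adv}

We first recall the hypotheses of the theorem and then prove it.

\subsection{Preliminaries}

For $0<\delta\le1$, the error function is
\begin{equation}\label{eq:error}
  e_Q(s,a)=\sqrt{\frac{2}{N_{\mathcal D}(s,a)}\log\frac{2|\mathcal S||\mathcal A|}{\delta}}.
\end{equation}
For an unvisited pair we put $e_Q(s,a)=\infty$ and $\hat Q(s,a)=0$, with the convention $\infty\cdot0=0$.

\begin{definition}[\cite{nadjahi,scholl}]\label{def:policies}
Let $\epsilon>0$. We call a policy $\pi$ \emph{$(\pi_b,\epsilon,e_Q)$-constrained} if
\begin{equation}\label{eq:constrained}
  \sum_a e_Q(s,a)\,|\pi(a|s)-\pi_b(a|s)|\le\epsilon\qquad\text{for all }s\in\mathcal S,
\end{equation}
and \emph{$\pi_b$-advantageous w.r.t.\ $\hat Q$} if
\begin{equation}\label{eq:advantageous}
  \sum_a\bigl(\pi(a|s)-\pi_b(a|s)\bigr)\,\hat Q(s,a)\ge0\qquad\text{for all }s\in\mathcal S.
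\end{equation}
\end{definition}

In particular, a constrained policy agrees with the baseline on unvisited pairs, so the value assigned to $\hat Q$ there is irrelevant.

We say that $\hat Q$ is \emph{estimated with independent returns} if, for each pair $(s,a)$ and given $N_{\mathcal D}(s,a)=n$, the $n$ returns of that pair are independent with mean $Q^{\pi_b}(s,a)$. The proof in~\cite{scholl} uses this hypothesis with the counts treated as constants, which is a special case. Returns of different pairs may depend on each other.

\subsection{Safety Guarantee}

\begin{theorem}[Scholl et al.~\cite{scholl}, Theorem 3]\label{th:safety}
Suppose that $\hat Q$ is estimated with independent returns. With probability at least $1-\delta$ over $\mathcal D$, every $(\pi_b,\epsilon,e_Q)$-constrained policy $\pi$ that is $\pi_b$-advantageous w.r.t.\ $\hat Q$ satisfies
\begin{equation}\label{eq:safety}
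  V^\pi(s)-V^{\pi_b}(s)\ge-\frac{\epsilon\,G_{max}}{1-\gamma}\qquad\text{for all }s\in\mathcal S.
\end{equation}
\end{theorem}

\begin{proof}
Given $N_{\mathcal D}(s,a)=n\ge1$, apply Hoeffding's inequality (Lemma~\ref{lem:hoeffding} below) to the returns divided by $G_{max}$. It shows that
\begin{equation}\label{eq:good}
  |Q^{\pi_b}(s,a)-\hat Q(s,a)|\le e_Q(s,a)\,G_{max}
\end{equation}
fails with probability at most $2\exp(-n\,e_Q(s,a)^2/2)=\delta/(|\mathcal S||\mathcal A|)$. For $n=0$ it cannot fail. So with probability at least $1-\delta$, Equation~\ref{eq:good} holds for all pairs. Fix such a data set and any policy $\pi$ as in the theorem.

Let $L$ be the maximum of $V^{\pi_b}-V^\pi$ and let $s$ be a state attaining it. We may assume $L>0$. The reward $r(s,a)$ in Equation~\ref{eq:bellman} is the same for both policies, so for every action $a$,
\begin{equation}\label{eq:step}
  Q^{\pi_b}(s,a)-Q^\pi(s,a)=\gamma\sum_{s'}P^*(s'|s,a)\bigl(V^{\pi_b}(s')-V^\pi(s')\bigr)\le\gamma L.
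\end{equation}
Suppressing the arguments $s$ and $a$, we obtain
\begin{equation}\label{eq:main}
\begin{aligned}
  L&=\sum_a\pi_b\,Q^{\pi_b}-\sum_a\pi\,Q^\pi\\
   &=\sum_a(\pi_b-\pi)\,\hat Q+\sum_a(\pi_b-\pi)(Q^{\pi_b}-\hat Q)+\sum_a\pi\,(Q^{\pi_b}-Q^\pi)\\
   &\le0+\epsilon\,G_{max}+\gamma L.
\end{aligned}
\end{equation}
Here the first sum is bounded by Equation~\ref{eq:advantageous}, the second by Equations~\ref{eq:good} and~\ref{eq:constrained}, and the third by Equation~\ref{eq:step}. Hence $L\le\epsilon G_{max}/(1-\gamma)$.\qed
\end{proof}

The event in Equation~\ref{eq:good} does not involve $\pi$, so the policy may be computed from $\mathcal D$, as it is in the Adv-Soft-SPIBB algorithms.

Hoeffding's inequality is quoted in~\cite{scholl}. We add its textbook proof so that no part of the argument is left to a reference.

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
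Let $\bar X$ be the average of $n$ independent random variables $X_1,\dots,X_n$ with values in $[-1,1]$. Then $\mathbb P(|\bar X-E\bar X|\ge t)\le2\exp(-nt^2/2)$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\log E[e^{tX_i}]$ satisfies $\psi(0)=0$, $\psi'(0)=EX_i$ and
\begin{equation}
  \psi''(t)=\frac{E[X_i^2e^{tX_i}]}{E[e^{tX_i}]}-\psi'(t)^2\le1.
\end{equation}
Taylor's theorem gives $E[e^{t(X_i-EX_i)}]\le e^{t^2/2}$. By Markov's inequality and independence,
\begin{equation}
  \mathbb P(\bar X-E\bar X\ge t)\le e^{-nt^2}\prod_{i=1}^nE[e^{t(X_i-EX_i)}]\le e^{-nt^2/2}.
\end{equation}
Replacing each $X_i$ by $-X_i$ bounds the other tail.\qed
\end{proof}

\section{Critical Discussion of the Proof}\label{sec:discussion}

The probabilistic step above is the same as in~\cite{scholl}. The simplification lies in the passage from Equation~\ref{eq:good} to Equation~\ref{eq:safety}, which Table~\ref{tab:comparison} summarizes.

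\begin{table}[h]
\centering
\caption{Ingredients needed once the estimates are known to be accurate.}\label{tab:comparison}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Ingredient} & \textbf{Scholl et al.~\cite{scholl}} & \textbf{This paper}\\
\hline
Separating advantage and estimation error & used & used\\
\hline
Matrix encoding of policies and transitions & used & --\\
\hline
Performance difference identity & quoted (Proposition 1) & --\\
\hline
Matrix version of H\"older's inequality & proved (Lemma 2) & --\\
\hline
Norm and nonnegativity of $d^\pi$ & used & --\\
\hline
One Bellman step at a state of maximal loss & -- & Equation~\ref{eq:step}\\
\hline
\end{tabular}
\end{table}

\paragraph{Performance difference identity.}
The earlier proof can be trimmed by replacing H\"older's inequality with an entrywise estimate. Even then one has to construct $d^\pi$, compute its total mass and prove Equation~\ref{eq:pdl}. That identity comes from a one-step recursion, namely the equalities in Equations~\ref{eq:step} and~\ref{eq:main}, which is solved by summing over all future times or by inverting a matrix. Our proof needs the recursion but does not solve it. At a state of maximal loss it reduces to a linear inequality in one real unknown.

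\paragraph{Bellman operators.}
Another standard route~\cite{bertsekas} applies the Bellman operator of $\pi$ repeatedly to $V^{\pi_b}$. It needs monotonicity, an induction and the convergence of the iterates to $V^\pi$, all of which the choice of $s$ makes unnecessary. It matters that we maximize the signed loss. The hypotheses bound the estimated advantage only from below, so the same bound need not hold for $\|V^\pi-V^{\pi_b}\|_\infty$.

\paragraph{Independence of the returns.}
The sampling hypothesis holds, for example, if $\mathcal D$ consists of a fixed number of independent complete episodes and only the first visit to each pair in each episode is counted. Given which episodes visit $(s,a)$, the strong Markov property makes their returns independent copies of the return of $\pi_b$ from $(s,a)$. Overlapping returns from a single trajectory are in general dependent. Neither the original theorem nor our proof covers them.

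\section{Conclusion}

We have proved the safety guarantee of Adv-Soft-SPIBB from Hoeffding's inequality and one Bellman step. In the worst state, the loss splits into three terms, which are controlled by the advantage condition, the uncertainty budget and the discount factor. The data enter only through Equation~\ref{eq:good}. Any other estimator and error function satisfying that inequality for all pairs with probability $1-\delta$ therefore give the same guarantee by the same argument.

\end{document}
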